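\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz,url}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\imp}{\rightarrow}
\newcommand{\cp}{\mathbf{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\bisim}{\mathrel{\underline{\leftrightarrow}}}

\title{Communication Pattern Logic: \\ A Short Proof of Completeness and Correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of Casta\~neda, van Ditmarsch, Rosenblueth, and Vel\'azquez on \emph{communication pattern logic}. For finitely many agents who know their own variables, a formula is derivable iff it is valid on epistemic models, iff it is valid on simplicial models in which every facet contains all agents. The proof does not presuppose completeness for distributed knowledge, and it uses no pseudo-models, unravelling, or bisimulation. A countermodel is written down in one step: each member of a group holds one bit for each knowledge formula of that group, and the parity of these bits determines the truth value of the formula. This countermodel is finite, and it is already a simplicial complex. Parity has been used before to repair models for intersection modalities. The simplification comes from applying it directly to formulas.
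\end{abstract}

\section{Introduction} \label{sec.intro}

Distributed knowledge is what follows from the combined information of a group of agents \cite{HM}. In a Kripke model it is interpreted by intersecting the relations of the members of the group. In a simplicial complex, the structure used in topological treatments of distributed computing \cite{HKR}, it is interpreted by keeping their vertices fixed \cite{GLR,DGLR}. It is also what an agent comes to know when others pass on everything they know. Dynamic logics of such exchanges were developed in \cite{AW,BS,VCR}.

Casta\~neda, van Ditmarsch, Rosenblueth, and Vel\'azquez \cite{CDRV} bring these subjects together in \emph{communication pattern logic}. They define an update on Kripke models and another on simplicial complexes. Their main result is that the two semantics have the same validities, and that these are the theorems of a single axiom system. For completeness they eliminate the dynamic modalities and appeal to the completeness of the logic of distributed knowledge. That appeal is where the difficulty lies, because the usual canonical model gets intersections wrong. A version of a standard example shows both the obstacle and our way around it.

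\begin{example} \label{ex.lamp}
Anne ($a$) and Bill ($b$) each have a switch for the same lamp, which is lit when the switches are in different positions. Each sees only their own switch. Cath ($c$) sees only the lamp, and $p_c$ says that it is lit. This is the model on the left in Fig.~\ref{fig.lamp}. Neither Anne nor Bill knows whether $p_c$, but together they have distributed knowledge of it.

Flipping both switches is an automorphism, so opposite corners satisfy the same formulas. The usual canonical model has room for only one state per set of formulas. If we merge opposite corners, as on the right, the distributed knowledge disappears. The switch positions are therefore needed, although no formula mentions them.
\end{example}

\begin{figure}[h]
\centering
\begin{tikzpicture}
\node (00) at (0,0) {$00:\neg p_c$};
\node (01) at (0,2) {$01:p_c$};
\node (10) at (3.5,0) {$10:p_c$};
\node (11) at (3.5,2) {$11:\neg p_c$};
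\draw (00) -- node[left] {$a$} (01);
\draw (10) -- node[right] {$a$} (11);
\draw (00) -- node[below] {$b$} (10);
\draw (01) -- node[above] {$b$} (11);
\draw (00) -- node[above,pos=.2] {$c$} (11);
\draw (10) -- node[above,pos=.2] {$c$} (01);
\node (u) at (7,1) {$\neg p_c$};
\node (v) at (10,1) {$p_c$};
\draw (u) -- node[above] {$a,b$} (v);
\end{tikzpicture}
\caption{Two switches for one lamp, and the result of merging equivalent states}
\label{fig.lamp}
\end{figure}

Our completeness proof repeats this example once for every relevant formula. A formula expressing distributed knowledge of a group gets a lamp, and each member of the group gets a switch for it. The states are the switch settings that light up a consistent description. A group can hold its own lamps and those of its subgroups fixed, whereas every other lamp can be changed by an outsider. These two facts give the two directions of the truth lemma. Moreover, a state is a tuple of local states, and so it is a facet of a complex. The same countermodel thus serves both semantics, and one isomorphism between updates completes the proof.

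The closest earlier constructions are the tree model of W\'ang and \AA gotnes \cite{WA20}, which is also built in one step, and the copying of frames by means of symmetric difference, as found in Balbiani \cite{Balbiani}. The use of parity, with an outsider correcting it, belongs to the latter. We compare the proofs at the end of Sect.~\ref{sec.logic}. The logic, its axioms, and both semantics are those of \cite{CDRV}. The only result that we use without proof is Lindenbaum's lemma.

Sect.~\ref{sec.structures} recalls epistemic models and their updates. Sect.~\ref{sec.logic} presents the logic and proves it sound and complete. Sect.~\ref{sec.simp} treats simplicial models, proves the main result (Th.~\ref{th.main}), and then recovers the bisimulation results. Sect.~\ref{sec.conclusion} concludes.

\section{Structures} \label{sec.structures}

Throughout, $A=\{a_1,\dots,a_n\}$ is a finite nonempty set of \emph{agents}, and a \emph{group} is a subset of $A$. The countable nonempty set $P$ of \emph{variables} is the disjoint union of sets $P_a$, for $a \in A$. We write $p_a$ for a member of $P_a$.

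\begin{definition}[Epistemic model]
An \emph{epistemic model} $M=(W,\sim,L)$ has a nonempty set $W$ of \emph{states}, an equivalence relation $\sim_a$ on $W$ for each agent $a$, and a \emph{valuation} $L: W \imp \mathcal P(P)$. It must be \emph{local}: $w \sim_a v$ implies $L(w)\cap P_a = L(v) \cap P_a$. We write $w \sim_B v$ if $w \sim_a v$ for all $a \in B$.
\end{definition}

\begin{definition}[Communication pattern]
A \emph{communication pattern} $\cp$ is a nonempty set of reflexive relations on $A$. For $R \in \cp$, the set $Ra = \{b \mid (b,a) \in R\}$ consists of the agents that $a$ hears from, and $RB = \bigcup_{a \in B} Ra$. We write $RB \equiv SB$ if $Ra = Sa$ for all $a \in B$.
\end{definition}

\begin{definition}[Update]
The model $M \odot \cp$ has states $W \times \cp$ and valuation $L(w,R) = L(w)$, and $(w,R) \sim_a (v,S)$ iff $Ra = Sa$ and $w \sim_{Ra} v$.
\end{definition}
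These are again equivalence relations, and $M \odot \cp$ is local because $a \in Ra$. Taking the conjunction over $a \in B$ gives
\begin{equation} \label{eq.update}
(w,R) \sim_B (v,S) \quad\text{iff}\quad RB \equiv SB \text{ and } w \sim_{RB} v.
\end{equation}

\section{Language, axiomatization, and completeness} \label{sec.logic}

\subsection{Language and semantics}

\begin{definition}[Language]
With $B$ ranging over groups, $\cp$ over communication patterns, and $R$ over $\cp$, the \emph{formulas} are
\[ \phi ::= p_a \mid \neg\phi \mid \phi\wedge\phi \mid D_B\phi \mid [\cp,R]\phi. \]
The other Boolean connectives are abbreviations, and $K_a$ is $D_{\{a\}}$. A formula is \emph{static} if it contains no modality $[\cp,R]$.
\end{definition}

\begin{definition}[Semantics on epistemic models]
Negation and conjunction are classical, and
\[ \begin{array}{lcl}
M,w \models p_a & \text{iff} & p_a \in L(w) \\
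M,w \models D_B\phi & \text{iff} & M,v \models \phi \text{ whenever } w \sim_B v \\
M,w \models [\cp,R]\phi & \text{iff} & M \odot \cp, (w,R) \models \phi.
\end{array} \]
A formula is \emph{valid on epistemic models} if it is true at every state of every such model.
\end{definition}
We allow the empty group, for which $D_\emptyset$ is the universal modality. If one prefers to exclude it, all proofs remain correct, since $RB$ is nonempty whenever $B$ is.

\subsection{Axiomatization}

Table~\ref{table} lists the axioms and rules of \cite{CDRV}. We write $\vdash\phi$ if $\phi$ is derivable from them. The next two propositions are routine and follow \cite{CDRV}; see also \cite{AW,BS,WC}.

\begin{table}[h]
\[\begin{array}{ll}
\mathbf{P} & \text{instances of propositional tautologies} \\
\mathbf{L} & K_a p_a \vee K_a \neg p_a \\
\mathbf{K}^D & D_B(\phi\imp\psi) \imp (D_B\phi \imp D_B\psi) \\
\mathbf{T}^D & D_B\phi \imp \phi \\
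\mathbf{4}^D & D_B\phi \imp D_B D_B\phi \\
\mathbf{5}^D & \neg D_B\phi \imp D_B \neg D_B\phi \\
\mathbf{W} & D_B\phi \imp D_{B'}\phi, \text{ for } B \subseteq B' \\
\mathbf{C}^1 & {[\cp,R]} p_a \eq p_a \\
\mathbf{C}^2 & {[\cp,R]}\neg\phi \eq \neg[\cp,R]\phi \\
\mathbf{C}^3 & {[\cp,R]}(\phi\wedge\psi) \eq ([\cp,R]\phi \wedge [\cp,R]\psi) \\
\mathbf{C}^4 & {[\cp,R]} D_B\phi \eq \bigwedge_{S \in \cp,\ RB \equiv SB} D_{RB}[\cp,S]\phi \\[2mm]
\mathbf{MP} & \text{from } \phi \text{ and } \phi\imp\psi \text{ infer } \psi \\
\mathbf{N}^D & \text{from } \phi \text{ infer } D_B\phi \\
\mathbf{N}^\odot & \text{from } \phi \text{ infer } [\cp,R]\phi \\
\mathbf{RE} & \text{from } \phi\eq\psi \text{ infer } \theta[p_a/\phi] \eq \theta[p_a/\psi]
\end{array}\]
\caption{The axiom system. In $\mathbf{RE}$, $\theta[p_a/\phi]$ is $\theta$ with $\phi$ substituted for $p_a$.}
\label{table}
\end{table}

\begin{proposition}[Soundness] \label{prop.sound}
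Derivable formulas are valid on epistemic models.
\end{proposition}
\begin{proof}
Each $\sim_B$ is an equivalence relation, so the S5 axioms and rules are sound. Axiom $\mathbf W$ holds because ${\sim_{B'}} \subseteq {\sim_B}$, and $\mathbf L$ by locality. Axioms $\mathbf C^1$--$\mathbf C^3$ restate the truth conditions at $(w,R)$. By \eqref{eq.update}, both sides of $\mathbf C^4$ say at $w$ that $\phi$ holds at every $(v,S)$ with $RB \equiv SB$ and $w \sim_{RB} v$. Rule $\mathbf N^\odot$ is sound because an updated model is an epistemic model. Rule $\mathbf{RE}$ is sound by induction on $\theta$, for all models at once, as each truth condition refers only to the truth of immediate subformulas in epistemic models.
\end{proof}

\begin{proposition}[Reduction] \label{prop.red}
For every $\phi$ there is a static $\phi^-$ with $\vdash \phi \eq \phi^-$.
\end{proposition}
\begin{proof}
Call such a $\phi$ \emph{reducible}. By propositional logic and $\mathbf{RE}$, all connectives respect provable equivalence. So the reducible formulas are closed under $\neg$, $\wedge$, and $D_B$. For closure under $[\cp,R]$ it suffices that $[\cp,R]\psi$ is reducible for static $\psi$. This follows by induction on $\psi$, for all $R \in \cp$ at once, the four cases being $\mathbf C^1$--$\mathbf C^4$.
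\end{proof}

\subsection{Completeness}

A set of formulas is \emph{consistent} if no finite conjunction of its members has a derivable negation. By Lindenbaum's lemma, each consistent set extends to a maximal consistent set (\emph{mcs}). As usual, an mcs contains all derivable formulas, is closed under $\mathbf{MP}$, and respects the truth tables of $\neg$ and $\wedge$. We write $\sd$ for symmetric difference.

Call formulas of the form $p_a$ or $D_B\phi$ \emph{basic}. Their sets of \emph{owners} are $o(p_a) = \{a\}$ and $o(D_B\phi) = B$. We start with the familiar existence argument for S5.

\begin{proposition}[Witness] \label{prop.witness}
If $\Gamma$ is an mcs and $D_B\phi \notin \Gamma$, then there is an mcs $\Delta$ such that $\phi \notin \Delta$ and every basic formula in $\Gamma \sd \Delta$ has an owner outside $B$.
\end{proposition}
\begin{proof}
Let $\Lambda$ be the set of all $\lambda \in \Gamma$ of the form $\pi$ or $\neg\pi$, with $\pi$ basic and $o(\pi) \subseteq B$. For these we have $\vdash \lambda \imp D_{o(\pi)}\lambda$: by $\mathbf L$ and $\mathbf T^D$ if $\pi$ is a variable, and by $\mathbf 4^D$ or $\mathbf 5^D$ otherwise. Hence $D_B\lambda \in \Gamma$ by $\mathbf W$.

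If $\Lambda \cup \{\neg\phi\}$ were inconsistent, then $\vdash \lambda_1 \imp (\dots \imp (\lambda_k \imp \phi))$ for some $k \geq 0$ and $\lambda_i \in \Lambda$, and $\mathbf N^D$ and $\mathbf K^D$ would give $D_B\phi \in \Gamma$. So some mcs $\Delta$ contains $\Lambda \cup \{\neg\phi\}$. It agrees with $\Gamma$ on each basic $\pi$ with $o(\pi) \subseteq B$, since $\Lambda$ contains $\pi$ or $\neg\pi$.
\end{proof}

Now think of the basic formulas as lamps, with one switch per owner. In the next definition $\Gamma_0$ says which lamps are lit initially, and $x_a$ is the set of switches that agent $a$ has flipped.

\begin{definition}[Parity model] \label{def.parity}
Let $\Gamma_0$ be an mcs, $\Phi$ a set of static formulas closed under subformulas, and $\Pi$ the set of basic formulas in $\Phi$. A \emph{setting} is a tuple $x = (x_a)_{a \in A}$ with $x_a \subseteq \{\pi \in \Pi \mid a \in o(\pi)\}$. Put
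\[ \lit(x) = (\Gamma_0 \cap \Pi) \sd x_{a_1} \sd \cdots \sd x_{a_n}, \]
and say that $x$ \emph{displays} an mcs $\Gamma$ if $\lit(x) = \Gamma \cap \Pi$. The states of the \emph{parity model} $M(\Gamma_0,\Phi)$ are the settings that display some mcs, with
\[ x \sim_a y \ \text{ iff } \ x_a = y_a, \qquad\qquad L(x) = \lit(x) \cap P. \]
\end{definition}
Whether $\pi \in \lit(x)$ depends only on the components $x_a$ with $a \in o(\pi)$. In particular the model is local. It is nonempty, because the setting $\mathbf 0 = (\emptyset,\dots,\emptyset)$ displays $\Gamma_0$.

\begin{proposition}[Truth] \label{prop.truth}
Let $M = M(\Gamma_0,\Phi)$ and $\phi \in \Phi$. Whenever $x$ displays $\Gamma$, we have $M,x \models \phi$ iff $\phi \in \Gamma$.
\end{proposition}
\begin{proof}
We use induction on $\phi$. The cases of variables and Boolean connectives are immediate. Consider $D_B\phi \in \Phi$.

Suppose $D_B\phi \in \Gamma$. Let $y \sim_B x$ be a state, displaying $\Delta$. The owners of $D_B\phi$ have the same components in $y$ as in $x$, so $D_B\phi \in \lit(y) \subseteq \Delta$. Then $\phi \in \Delta$ by $\mathbf T^D$, and $M,y \models \phi$ by induction. Thus $M,x \models D_B\phi$.

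Suppose $D_B\phi \notin \Gamma$, and take $\Delta$ from Prop.~\ref{prop.witness}. For each $\pi \in (\Gamma \sd \Delta) \cap \Pi$, choose one owner $a \notin B$ and flip the membership of $\pi$ in $x_a$. The resulting setting $y$ satisfies
\[ \lit(y) = \lit(x) \sd ((\Gamma \sd \Delta) \cap \Pi) = \Delta \cap \Pi. \]
So $y$ is a state displaying $\Delta$, and $M,y \not\models \phi$ by induction. No member of $B$ was chosen, so $y \sim_B x$. Thus $M,x \not\models D_B\phi$.
\end{proof}

\begin{theorem} \label{th.complete}
Every consistent set $\Sigma$ is satisfied in a parity model, which is finite if $\Sigma$ is finite. Hence the system of Table~\ref{table} is sound and strongly complete for epistemic models.
\end{theorem}
\begin{proof}
Extend $\Sigma$ to an mcs $\Gamma_0$, and let $\Phi$ consist of the subformulas of the formulas $\phi^-$ for $\phi \in \Sigma$. Each such $\phi^-$ lies in $\Gamma_0$, so it is true at $\mathbf 0$ in $M(\Gamma_0,\Phi)$ by Prop.~\ref{prop.truth}. By soundness, so is $\phi$. If $\Sigma$ is finite, there are finitely many settings.
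\end{proof}

\begin{example}
Let $A = \{a,b,c\}$ and $\Phi = \{p_c, D_{\{a,b\}}p_c\}$. Cath has a switch for the first lamp, and Anne and Bill each have one for the second. Two of the eight settings light only the second lamp, and $\mathbf T^D$ rules them out. The other six are states, since the three remaining combinations of truth values all occur in Fig.~\ref{fig.lamp}. So Cath can have her lamp off, while Anne and Bill do nothing, exactly when their lamp is off. This is the truth condition for $D_{\{a,b\}}p_c$.
\end{example}

Let us compare this with earlier completeness proofs for distributed knowledge.

The classical proofs \cite{FHV,HoekMeyer,WA13} first build a canonical \emph{pseudo-model}, where the relation of a group may be smaller than the intersection of the relations of its members. They then transform it into a proper one, for instance by unravelling and folding, and show that truth is preserved. Pseudo-models are also the route taken for simplicial models in \cite{GKLR}.

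W\'ang and \AA gotnes \cite{WA20} avoid the transformation by taking paths of maximal consistent sets as states. They still need the canonical relation of each group and its properties. For S5 they also need relations between paths, defined by common initial segments, a check that these are equivalences, and an argument carrying a formula along two forking paths. None of these has a counterpart above, where $\sim_a$ is equality of a coordinate. Zolin \cite{Zolin} gives another simplified proof for a family of logics with intersection. We know that paper only from its abstract and make no detailed comparison.

Balbiani \cite[proof of Prop.~8]{Balbiani} uses parity to transform a given pseudo-frame; see also \cite{BD}, and \cite{Vakarelov} for the older method of copying. He pairs each state with a table of sets of states, indexed by groups and agents, and relates such pairs by equations between symmetric differences. He then verifies that the new frame respects intersections and matches the old one, choosing for this purpose a member of each group outside the group at hand. The last step of Prop.~\ref{prop.truth} is that idea, which is also the principle of additive secret sharing. By sharing the truth values of formulas we dispense with the pseudo-model, its truth lemma, and the transfer between two models. The agreement condition in Prop.~\ref{prop.witness} is standard for finite pseudo-models; see, e.g., \cite[Def.~4.5]{MLS}.

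Several of these methods also cover logics weaker than S5, which ours does not attempt. In return, locality, the empty group, and finiteness cost no additional construction.

\section{Simplicial models and communication patterns} \label{sec.simp}

\subsection{Updates and semantics}

\begin{definition}[Simplicial model]
A \emph{simplicial model} $\C = (C,\chi,\ell)$ has a nonempty family $C$ of nonempty finite sets of \emph{vertices}, closed under nonempty subsets. Each vertex $v$ has a \emph{colour} $\chi(v) \in A$ and a \emph{label} $\ell(v) \subseteq P_{\chi(v)}$. No member of $C$ contains a colour twice, and the maximal members, the \emph{facets}, contain every colour.\footnote{This is how `pure chromatic' is to be read in \cite{CDRV}. Axiom $\mathbf T^D$ fails at a facet that lacks a colour.} For a facet $X$ we write $X(a)$ for its vertex of colour $a$, and we put $X(B) = \{X(a) \mid a \in B\}$ and $\ell(X) = \bigcup_{v \in X}\ell(v)$.
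\end{definition}
To specify $C$ it is enough to list its facets.

\begin{definition}[Simplicial update]
The facets of $\C \oslash \cp$ are the sets
\[ X_R = \{ (X(a), X(Ra)) \mid a \in A \}, \]
for $X$ a facet of $\C$ and $R \in \cp$. A vertex takes the colour and label of its first component.
\end{definition}

\begin{definition}[Semantics on simplicial models]
Formulas are evaluated at facets. Negation and conjunction are classical, and
\[ \begin{array}{lcl}
\C,X \models p_a & \text{iff} & p_a \in \ell(X) \\
\C,X \models D_B\phi & \text{iff} & \C,Y \models \phi \text{ for every facet } Y \text{ with } Y(B) = X(B) \\
\C,X \models [\cp,R]\phi & \text{iff} & \C \oslash \cp, X_R \models \phi.
\end{array} \]
Validity on a class of simplicial models is truth at all facets of all its members.
\end{definition}

\subsection{Correspondence with epistemic models}

Following \cite{GLR}, let $\kappa(\C)$ be the epistemic model whose states are the facets of $\C$, with valuation $\ell$, and with $X \sim_a Y$ iff $X(a) = Y(a)$. It is local, as $\ell(X) \cap P_a = \ell(X(a))$.

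\begin{proposition} \label{prop.kappa}
The map $(X,R) \mapsto X_R$ is an isomorphism from $\kappa(\C) \odot \cp$ to $\kappa(\C \oslash \cp)$. Consequently, $\C,X \models \phi$ iff $\kappa(\C),X \models \phi$, for all $\phi$.
\end{proposition}
\begin{proof}
The map is onto and preserves valuations. Comparing colours, and using $a \in Ra$,
\[ \begin{array}{lcl}
X_R \sim_a Y_S & \text{iff} & X(a) = Y(a) \text{ and } X(Ra) = Y(Sa) \\
& \text{iff} & Ra = Sa \text{ and } X(b) = Y(b) \text{ for all } b \in Ra \\
& \text{iff} & (X,R) \sim_a (Y,S).
\end{array} \]
If $X_R = Y_S$, these conditions hold for every $a$, so $X = Y$ and $R = S$. The map is therefore injective.

The second claim follows by induction on $\phi$, for all $\C$ at once. The static truth conditions are the same on both sides. For $[\cp,R]\phi$, apply the induction hypothesis to $\C \oslash \cp$ and then the isomorphism.
\end{proof}

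\begin{theorem}[Main theorem] \label{th.main}
For every formula $\phi$ the following are equivalent:
\begin{enumerate}
\item $\phi$ is derivable in the system of Table~\ref{table};
\item $\phi$ is valid on epistemic models;
\item $\phi$ is valid on simplicial models;
\item $\phi$ is valid on finite simplicial models.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 implies 2 by Prop.~\ref{prop.sound}, item 2 implies 3 by Prop.~\ref{prop.kappa}, and 3 trivially implies 4.

If $\phi$ is not derivable, then by Th.~\ref{th.complete} it fails in a finite parity model $M$. Read each state $x$ as the facet $\{(a,x_a) \mid a \in A\}$, where $(a,x_a)$ has colour $a$ and label $L(x) \cap P_a$. By locality this label depends only on the vertex. We obtain a finite simplicial model $\C$, and $\kappa(\C)$ is $M$ up to this renaming of states. By Prop.~\ref{prop.kappa}, $\phi$ fails in $\C$. So 4 implies 1.
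\end{proof}

\subsection{Collective bisimulation}

The proof of the main theorem is finished. In \cite{CDRV} the equality of the two logics is reached through results on bisimulation and on a translation $\sigma$ converse to $\kappa$. These results have their own interest, and we now derive them too.

\begin{definition}[Collective bisimulation \cite{Roelofsen,CDRV}]
A \emph{bisimulation} between epistemic models $M$ and $M'$ is a nonempty relation $Z$ between their states such that, whenever $w Z w'$ and $B \neq \emptyset$:
\begin{itemize}
\item {\bf atoms}: $L(w) = L'(w')$;
\item {\bf forth}: for each $v \sim_B w$ there is a $v' \sim'_B w'$ with $v Z v'$;
\item {\bf back}: for each $v' \sim'_B w'$ there is a $v \sim_B w$ with $v Z v'$.
\end{itemize}
It is \emph{total} if every state of either model occurs in it, which is {\bf forth} and {\bf back} for $B = \emptyset$. A bisimulation between simplicial models $\C$ and $\C'$ is one between $\kappa(\C)$ and $\kappa(\C')$. We write $\bisim$ for the existence of a total bisimulation.
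\end{definition}
Converses and compositions of total bisimulations are total bisimulations, so $\bisim$ is an equivalence.

\begin{theorem} \label{th.bisim}
On epistemic models and on simplicial models, a (total) bisimulation $Z$ induces a (total) bisimulation between the updates with any $\cp$. States related by $Z$ agree on all formulas without $D_\emptyset$, and on all formulas if $Z$ is total.\footnote{The proviso is necessary, so the invariance theorems of \cite{CDRV} should be read for nonempty groups. Adding an isolated $\neg p_a$-state to a model with a single $p_a$-state changes the truth value of $D_\emptyset p_a$ at that state.}
\end{theorem}
\begin{proof}
By Prop.~\ref{prop.kappa} it suffices to treat epistemic models. Relate $(w,R)$ to $(w',R)$ whenever $w Z w'$ and $R \in \cp$. This preserves {\bf atoms} and totality. Let $(w,R) \sim_B (v,S)$ with $B \neq \emptyset$. By \eqref{eq.update}, $RB \equiv SB$ and $w \sim_{RB} v$. Now {\bf forth} for the nonempty group $RB$ gives $v'$ with $v Z v'$ and $w' \sim'_{RB} v'$, so that $(w',R) \sim'_B (v',S)$. Condition {\bf back} is symmetric. Agreement on formulas follows by induction, for all $Z$ at once: $D_B$ uses {\bf forth} and {\bf back}, and $[\cp,R]$ uses the induced bisimulation.
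\end{proof}

The simplicial model $\sigma(M)$ of \cite{GLR,CDRV} has the facets $\sigma(w) = \{(a,[w]_a) \mid a \in A\}$, for $w \in W$, where $[w]_a$ is the $\sim_a$-class of $w$. The vertex $(a,[w]_a)$ has colour $a$ and label $L(w) \cap P_a$.

\begin{corollary} \label{cor.sigma}
We have $M \bisim \kappa(\sigma(M))$, $\C \bisim \sigma(\kappa(\C))$, and $\sigma(M \odot \cp) \bisim \sigma(M) \oslash \cp$. Moreover, $M,w \models \phi$ iff $\sigma(M),\sigma(w) \models \phi$, for all $\phi$.
\end{corollary}
\begin{proof}
The map $w \mapsto \sigma(w)$ is onto and preserves valuations, and $w \sim_a v$ iff $\sigma(w) \sim_a \sigma(v)$. So it is a total bisimulation between $M$ and $\kappa(\sigma(M))$. The second claim is the case $M = \kappa(\C)$. The first claim, Th.~\ref{th.bisim}, and Prop.~\ref{prop.kappa} give the preservation of truth, and also
\[ \kappa(\sigma(M \odot \cp)) \ \bisim\ M \odot \cp \ \bisim\ \kappa(\sigma(M)) \odot \cp \ \cong\ \kappa(\sigma(M) \oslash \cp), \]
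which is the third claim.
\end{proof}

\section{Conclusion and further research} \label{sec.conclusion}

\paragraph*{Conclusion} We proved that derivability in communication pattern logic coincides with validity on local epistemic models and with validity on simplicial models whose facets contain all agents. Beyond soundness and reduction, this took one existence argument, one truth lemma, and one isomorphism. The same construction gave strong completeness and finite countermodels.

\paragraph*{Other group notions and weaker logics} Our argument depends on introspection and on $\mathbf T^D$. It would be interesting to know whether a similarly direct model exists for belief, for complexes in which agents may be absent \cite{GKLR}, or for the common distributed knowledge of \cite{BS}.

\end{document}
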